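# Kernel Methods and Optimistically Universal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online kernel ridge regression when the instances form an arbitrary stochastic process. A learning rule is *optimistically universal* if it is universally consistent under every process for which some rule is. We determine when kernel ridge regression has this property. First, on any space carrying a non-atomic probability measure, no continuous kernel has it, however the regularization is chosen from past data. For the Gaussian kernel, tuning the bandwidth as well does not help. Second, adding a *nugget* $c\,\mathbf 1[x=x']$ to any universal kernel, with any fixed $c>0$, gives an optimistically universal rule, even for adversarial responses. The same holds for online gradient descent with standard convex Lipschitz losses. Third, a translation-invariant kernel is optimistically universal if and only if it is universal and has a nugget. Finally, we give an exact criterion for all bounded measurable kernels, and show that one explicit tuning rule succeeds whenever any tuning rule does.

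## 1. Introduction

Kernel ridge regression is a standard method of non-parametric prediction. The learner fixes a positive semidefinite kernel $k$ on an instance space $\mathcal X$, and fits its observations by penalized least squares in the associated reproducing kernel Hilbert space (RKHS). In the online setting, the fitted function predicts the next response and is then updated. The method leaves two choices open, the kernel and the size of the penalty. We ask whether these can be made so that the method learns under every instance process for which learning is possible.

### 1.1. Universal consistency

A learner is *consistent* if its long-run average loss is no worse than that of any measurable predictor. It is *universally consistent* if this holds regardless of how the responses are generated. Stone [23] proved universal consistency of local averaging rules for i.i.d. data. For kernel methods with i.i.d. data, it suffices that the RKHS be dense in the relevant function space and that the penalty follow a suitable schedule [21].

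### 1.2. Optimistically universal learning

Hanneke [12] proposed to assume about the instance process only that some rule is universally consistent under it. A rule that needs nothing more is *optimistically universal*. Two classes of processes are central to this theory. The class $\mathcal C_1$ contains all stationary processes. The larger class $\mathcal C_2$ consists exactly of the processes that admit universal online learning, both for noiseless responses [1] and for adversarial responses in a bounded interval [5].

Whether classical algorithms reach this limit has been studied for nearest neighbors. The usual rules are not optimistically universal [1, 2], although the nearest neighbor rule is consistent under additional domination and doubling assumptions [7]. A variant with restricted memory is optimistically universal without noise [1]. With noise, the known rules are purpose-built aggregation schemes, first for $\mathcal C_1$ [13] and then for $\mathcal C_2$ [5]. The framework has also been extended to contextual bandits [3, 4] and to general concept classes [14].

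### 1.3. Universal learning with kernels

Steinwart, Hush and Scovel [22] proved risk consistency of kernel machines for processes satisfying a law of large numbers, with a regularization sequence that depends on the process. Vovk [24] allowed arbitrary data sequences, but compared the learner only with continuous predictors. Quantitative results for dependent data typically assume mixing or geometric ergodicity; see [15] for a recent example. To our knowledge, it has remained open whether kernel ridge regression is optimistically universal for any kernel.

The modification that decides the question is an old one. A diagonal term $c\,\mathbf 1[x=x']$ is called a *nugget* in geostatistics [17], and its practical benefits are discussed in [10]. Relatedly, kernels with narrowing spikes make interpolation consistent for i.i.d. data [11], whereas interpolation with the Laplace kernel is inconsistent [18]. When the instances are distinct, a nugget only shifts the ridge parameter. Its role here comes entirely from repeated instances.

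### 1.4. Summary of the present work

**Kernels with a nugget.** With one explicit tuning rule, every universal kernel is universally consistent under all $\mathcal C_1$ processes. If the kernel also has a nugget, this extends to all of $\mathcal C_2$. The responses may be adversarial, the benchmark is any measurable function, and the rule knows nothing about the process.

**Kernels without a nugget.** No continuous kernel is optimistically universal on a space with a non-atomic probability measure. This covers Gaussian, Laplace, Matérn and neural tangent kernels, and every way of selecting the penalty from past data, including cross-validation and marginal likelihood. A nugget is necessary for translation-invariant kernels, and for diagonal perturbations of continuous kernels on compact spaces.

**General kernels.** For every bounded measurable kernel, optimistic universality is equivalent to an approximation property involving neither noise nor tuning. We do not claim that this property forces a nugget outside the two families above.

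### 1.5. Overview of techniques

The positive results use a theorem of Blanchard, Hanneke and Jaillet [3]: deleting the repetitions from a $\mathcal C_2$ process leaves a process with the $\mathcal C_1$ property. Combined with the Hahn–Banach theorem, it shows that one fixed RKHS function approximates the benchmark on the *distinct* visited points. The nugget absorbs the remaining error, at a cost paid once per distinct point, however often that point recurs. A single ridge penalty thus balances what [3] calls generalization and personalization.

For the negative results, we observe that replaying past instances preserves $\mathcal C_2$. An optimistically universal rule must therefore be accurate on its own training instances. With noisy responses, some value of the penalty must then give both small bias and sublinear effective dimension. We construct processes for which no value does.

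### 1.6. Outline of the paper

Section 2 gives the definitions and main results, and Section 3 the common tools. We then treat kernels with a nugget (Section 4), general kernels (Section 5), continuous and translation-invariant kernels (Section 6), and bandwidth selection (Section 7).

## 2. Preliminaries and main results

### 2.1. Formal setup and problem formulation

Let $\mathcal X$ be a separable metric space with its Borel $\sigma$-algebra, and let $\mathbb X=(X_t)_{t\ge1}$ be a process on $\mathcal X$. At time $t$ the learner observes $X_t$, predicts $\hat Y_t\in[-1,1]$, and then observes $Y_t\in[-1,1]$. The response may depend on $\mathbb X$ and on the entire past. The learner's fresh randomness at time $t$ is independent of $\mathbb X$, $Y_t$ and the past. We write $\mathbb X_{\le T}=(X_1,\dots,X_T)$, and $D_T=\{X_1,\dots,X_T\}$ for the set of distinct visited points.

**Definition 2.1 (Universal consistency).** A rule is *universally consistent* under $\mathbb X$ if, for all responses and every measurable $f:\mathcal X\to[-1,1]$,
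$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Big((\hat Y_t-Y_t)^2-(f(X_t)-Y_t)^2\Big)\le0\quad(a.s.).$$
It is *optimistically universal* if it is universally consistent under every process for which some rule is.

A *kernel* is a symmetric, positive semidefinite, jointly measurable function $k:\mathcal X^2\to\mathbb R$ with $\kappa:=\sup_xk(x,x)<\infty$. Its RKHS is $(\mathcal H,\|\cdot\|)$, and $\phi(x)=k(x,\cdot)$. Every element of $\mathcal H$ is bounded and measurable, being a uniform limit of linear combinations of the $\phi(x)$. For $\lambda\in(0,\infty)$, the ridge estimate is
$$g_{t,\lambda}=\operatorname*{argmin}_{g\in\mathcal H}\ \sum_{s<t}(Y_s-g(X_s))^2+\lambda\|g\|^2 .$$
We include the limits $\lambda=0$ (minimum-norm least squares) and $\lambda=\infty$ (the zero function). We write $[z]$ for $z$ clipped to $[-1,1]$.

**Definition 2.2 (Optimistically universal kernel).** A *tuning rule* selects $\lambda_t\in[0,\infty]$ as a possibly randomized measurable function of $(X_s,Y_s)_{s<t}$. The prediction is $\hat Y_t=[g_{t,\lambda_t}(X_t)]$. A kernel is *optimistically universal* if some tuning rule makes this learner optimistically universal.

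As usual, the fitted function is thus determined before the test instance is revealed. Clipping only lowers the loss, so our negative results also hold without it.

### 2.2. Useful classes of processes and kernels

**Definition 2.3 ([12]).** A process belongs to $\mathcal C_1$ if, for all measurable sets $A_j\downarrow\emptyset$,
$$\lim_{j\to\infty}\mathbb E\Big[\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbf 1_{A_j}(X_t)\Big]=0 .$$
It belongs to $\mathcal C_2$ if, for all disjoint measurable sets $(A_j)_{j\ge1}$, almost surely $|\{j:A_j\cap D_T\ne\emptyset\}|=o(T)$.

Every i.i.d. process is in $\mathcal C_1$, and $\mathcal C_1\subset\mathcal C_2$ [12]. A universally consistent rule exists under $\mathbb X$ exactly when $\mathbb X\in\mathcal C_2$ [5, 12]. The following closure property is immediate from the definition.

**(Closure)** Suppose that for every $T$, all but $o(T)$ of the distinct points visited by $\mathbb X'$ up to time $T$ are visited up to time $T$ by one of two fixed $\mathcal C_2$ processes. Then $\mathbb X'\in\mathcal C_2$.

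**Definition 2.4.** A kernel is *universal* if $\iint k\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$. It *has a nugget* if there are $c>0$ and a finite set $E\subset\mathcal X$ such that $k(x,x')-c\,\mathbf 1[x=x'\notin E]$ is positive semidefinite.

This form of universality is also called integral strict positive definiteness. It holds for the Gaussian, Laplace and Matérn kernels [20]. If $k$ is universal, then $k+c\,\mathbf 1[x=x']$ is universal and has a nugget.

For a sample $\mathbf x=(x_1,\dots,x_n)$, possibly with repetitions, let $K$ be its Gram matrix and $S_\lambda=K(K+\lambda I)^{-1}$, extended continuously to $\lambda\in[0,\infty]$. The fitted values for responses $\mathbf y$ are $S_\lambda\mathbf y$. With $\mathbf f=(f(x_i))_i$, define the *effective dimension* and the *approximation cost* by
$$d_\lambda(\mathbf x)=\operatorname{tr}S_\lambda,\qquad
\Phi_\lambda(\mathbf x,f)=\mathbf f^\top(I-S_\lambda)\mathbf f=\min_{g\in\mathcal H}\sum_{i\le n}(f(x_i)-g(x_i))^2+\lambda\|g\|^2 .$$
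Then $d_\lambda$ is continuous and non-increasing in $\lambda$, while $\Phi_\lambda$ is continuous and non-decreasing. Neither decreases when points are added to the sample. For $d_\lambda$ this follows from eigenvalue interlacing, and for $\Phi_\lambda$ from the variational formula.

### 2.3. Main results

Algorithm 1, defined in Section 4, selects $\lambda_t$ among the integers by exponential weights.

**Theorem 2.5 (Kernels with a nugget).** Let $k$ be a universal kernel on a separable metric space.

- Algorithm 1 is universally consistent under every $\mathcal C_1$ process.
- If $k$ has a nugget, Algorithm 1 is optimistically universal.

The next result shows that no other tuning rule makes more kernels optimistically universal.

**Theorem 2.6 (General kernels).** Suppose $\mathcal X$ admits a non-atomic probability measure. For any kernel $k$, the following are equivalent.

1. $k$ is optimistically universal.
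2. Algorithm 1 with kernel $k$ is optimistically universal.
3. $\Phi_1(\mathbb X_{\le T},f)=o(T)$ almost surely, for every $\mathbb X\in\mathcal C_2$ and every bounded measurable $f$.

For the usual families of kernels, the criterion becomes explicit.

**Theorem 2.7 (Continuous and translation-invariant kernels).** Suppose $\mathcal X$ admits a non-atomic probability measure. An optimistically universal kernel is universal and has a non-separable RKHS. In particular, it is not continuous. Further, in each case below, $k$ is optimistically universal if and only if it is universal and has a nugget.

- $\mathcal X=\mathbb R^d$ and $k(x,x')=\psi(x-x')$.
- $\mathcal X$ is compact and $k(x,x')=k_0(x,x')+s(x)\mathbf 1[x=x']$, where $k_0$ is a continuous kernel and $s\ge0$.

Last, the freedom to change the bandwidth does not rescue the Gaussian kernel $k_h(x,x')=\exp(-|x-x'|^2/(2h^2))$.

**Theorem 2.8 (Bandwidth selection).** There exist a $\mathcal C_2$ process on $\mathbb R^d$ and responses $Y_t=f(X_t)+\xi_t$, with i.i.d. centered noise, such that the following holds. For every rule selecting $(h_t,\lambda_t)\in(0,\infty)\times[0,\infty]$ from past data, the limsup in Definition 2.1 for Gaussian kernel ridge regression is almost surely at least $10^{-3}$.

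| Universal kernel | Consistent under all of $\mathcal C_1$ | Optimistically universal |
|---|---|---|
| With a nugget | Yes | Yes |
| Continuous | Yes | No |
| Gaussian, tuned bandwidth | Yes | No |
| Translation-invariant | Yes | Iff it has a nugget |
| Continuous plus diagonal, $\mathcal X$ compact | Yes | Iff it has a nugget |

*Table 1. Kernel ridge regression with the best tuning, on spaces with a non-atomic probability measure.*

## 3. Base ingredients for the proofs and algorithms

### 3.1. Approximation on the distinct visited points

We use the following characterization of $\mathcal C_2$.

**Proposition 3.1 ([3, Proposition 3.2]).** A process belongs to $\mathcal C_2$ if and only if, for all measurable sets $A_j\downarrow\emptyset$,
$$\lim_{j\to\infty}\mathbb E\Big[\limsup_{T\to\infty}\frac{|D_T\cap A_j|}{T}\Big]=0 .$$

It yields a density property of universal kernels.

**Lemma 3.2.** Let $k$ be universal, $\mathbb X\in\mathcal C_2$, and $E\subset\mathcal X$ finite. For bounded measurable $u$, put
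$$N(u)^2=\sum_{x\in E}u(x)^2+\mathbb E\Big[\limsup_{T\to\infty}\frac1T\sum_{x\in D_T}u(x)^2\Big].$$
Then $\inf_{g\in\mathcal H}N(f-g)=0$ for every bounded measurable $f$. If $\mathbb X\in\mathcal C_1$, the same holds with $\sum_{t\le T}u(X_t)^2$ in place of $\sum_{x\in D_T}u(x)^2$.

*Proof.* By Minkowski's inequality and subadditivity of the limsup, $N$ is a seminorm on the bounded measurable functions. Also $N(u)\le\sqrt{|E|+1}\,\|u\|_\infty$.

Suppose the infimum is positive. The Hahn–Banach theorem gives a linear functional $\Lambda$ with $|\Lambda|\le N$, which vanishes on $\mathcal H$ and satisfies $\Lambda(f)\neq0$. The set function $\nu(A)=\Lambda(\mathbf 1_A)$ is bounded and finitely additive. If $A_j\downarrow\emptyset$, then $N(\mathbf 1_{A_j})\to0$ by Proposition 3.1. Hence $\nu$ is countably additive.

Uniform approximation by simple functions gives $\Lambda(u)=\int u\,d\nu$ for all bounded measurable $u$, so $\nu\ne0$. However,
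$$\iint k\,d\nu\,d\nu=\int\Lambda(\phi(x))\,\nu(dx)=0,$$
which contradicts universality. For the last claim, use the definition of $\mathcal C_1$ instead of Proposition 3.1. ∎

### 3.2. Learning with experts

Consider experts indexed by $\lambda\in\{1,2,\dots\}$, with losses $\ell_t(\lambda)\in[0,4]$. At time $t\in[2^m,2^{m+1})$, the procedure SELECT draws $\lambda_t\in\{1,\dots,m+1\}$ with probability proportional to
$$\exp\Big(-2^{-m/2}\sum_{2^m\le s<t}\ell_s(\lambda)\Big).$$

**Lemma 3.3.** Almost surely, for every integer $\lambda\ge1$,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(\ell_t(\lambda_t)-\ell_t(\lambda)\big)\le0.$$

*Proof.* Exponential weights with $M$ experts, rate $\eta$ and losses in $[0,4]$ has regret at most $\eta^{-1}\ln M+2\eta n$ after $n$ rounds, measured by the weighted average loss [6, Theorem 2.2]. On any initial segment of epoch $m$, this is at most $2^{m/2}(\ln(m+1)+2)$. These bounds sum to $o(T)$, and each expert is available in all but finitely many epochs. The realized and weighted average losses differ by bounded martingale differences, whose sum is almost surely $o(T)$. ∎

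### 3.3. Responses used in the lower bounds

All our lower bounds use
$$Y_t=f(X_t)+\xi_t,\qquad|f|\le\tfrac12, \tag{1}$$
where the $\xi_t$ are i.i.d. uniform on $\{-\frac12,\frac12\}$, independent of the instances and of the learner's randomness. The terms $\xi_t(\hat Y_t-f(X_t))$ are bounded martingale differences. Therefore, almost surely,
$$\sum_{t\le T}\Big((\hat Y_t-Y_t)^2-(f(X_t)-Y_t)^2\Big)=\sum_{t\le T}(\hat Y_t-f(X_t))^2+o(T). \tag{2}$$

## 4. Kernels with a nugget

We first define the learning rule.

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Draw $\lambda_t$ with SELECT.
> 2. Observe $X_t$ and predict $\hat Y_t=[g_{t,\lambda_t}(X_t)]$.
> 3. Observe $Y_t$ and give SELECT the losses $\ell_t(\lambda)=([g_{t,\lambda}(X_t)]-Y_t)^2$.

To see what the nugget changes, take $k=k_0+c\,\mathbf 1[x=x']$. Let $K_0$ be the Gram matrix of $k_0$ on the distinct past instances, $n_x$ their multiplicities, and $\bar{\mathbf y}$ their mean responses. The coefficients of the ridge estimate are
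$$\big(K_0+\operatorname{diag}(c+\lambda/n_x)\big)^{-1}\bar{\mathbf y}.$$
The regularization attached to a point thus stays above $c$, however often the point is repeated.

The next lemma reduces consistency to approximation. Its first step is a standard inequality, which also follows from the identity of Zhdanov and Kalnishkan [25].

**Lemma 4.1.** Suppose $\Phi_1(\mathbb X_{\le T},f)=o(T)$ almost surely for every bounded measurable $f$. Then Algorithm 1 is universally consistent under $\mathbb X$.

*Proof.* Fix an integer $\lambda\ge1$. Let
$$Q_t(g)=\sum_{s\le t}(Y_s-g(X_s))^2+\lambda\|g\|^2,\qquad q_t=\min_g Q_t(g).$$
Since $g_{t,\lambda}$ minimizes $Q_{t-1}$,
$$Q_{t-1}(g)\ge q_{t-1}+\lambda\|g-g_{t,\lambda}\|^2\ge q_{t-1}+\frac\lambda\kappa\big(g(X_t)-g_{t,\lambda}(X_t)\big)^2 .$$
Adding $(Y_t-g(X_t))^2$ and minimizing over the value $g(X_t)$ gives
$$q_t\ge q_{t-1}+\frac{(Y_t-g_{t,\lambda}(X_t))^2}{1+\kappa/\lambda}.$$
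As $q_T\le Q_T(0)\le T$, we obtain $\sum_{t\le T}\ell_t(\lambda)\le q_T+\kappa T/\lambda$.

Now fix a measurable $f:\mathcal X\to[-1,1]$, and let $g$ attain $\Phi:=\Phi_1(\mathbb X_{\le T},f)$. Expanding $Q_T(g)$ around $f$ and applying the Cauchy–Schwarz inequality,
$$q_T\le\sum_{t\le T}(Y_t-f(X_t))^2+4\sqrt{T\Phi}+\lambda\Phi .$$
By Lemma 3.3, the limsup in Definition 2.1 is almost surely at most $\kappa/\lambda$. This holds for every integer $\lambda\ge1$. ∎

*Proof of Theorem 2.5.* Fix a bounded measurable $f$. If $\mathbb X\in\mathcal C_1$, then for any $g\in\mathcal H$,
$$\mathbb E\Big[\limsup_{T\to\infty}\frac{\Phi_1(\mathbb X_{\le T},f)}T\Big]\le\mathbb E\Big[\limsup_{T\to\infty}\frac1T\sum_{t\le T}(f-g)(X_t)^2\Big].$$
The right side has infimum zero by Lemma 3.2, so Lemma 4.1 applies.

Next suppose that $k$ has a nugget, with parameters $c$ and $E$, and let $\mathbb X\in\mathcal C_2$. Let $w$ be a finitely supported function that vanishes on $E$. For distinct points $x_i$ and real numbers $\alpha_i$,
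$$\Big(\sum_i\alpha_iw(x_i)\Big)^2\le\Big(\sum_xw(x)^2\Big)\sum_{i:\,x_i\notin E}\alpha_i^2\le\frac1c\Big(\sum_xw(x)^2\Big)\Big\|\sum_i\alpha_i\phi(x_i)\Big\|^2 .$$
By the Riesz representation theorem, $w\in\mathcal H$ and $\|w\|^2\le c^{-1}\sum_xw(x)^2$.

Fix $g\in\mathcal H$ and take $w_T=(f-g)\mathbf 1_{D_T\setminus E}$. The function $g+w_T$ equals $f$ on $D_T\setminus E$ and equals $g$ on $E$. Hence
$$\Phi_1(\mathbb X_{\le T},f)\le T\sum_{x\in E}(f-g)(x)^2+2\|g\|^2+\frac2c\sum_{x\in D_T}(f-g)(x)^2 .$$
It follows that
$$\mathbb E\Big[\limsup_{T\to\infty}\frac{\Phi_1(\mathbb X_{\le T},f)}T\Big]\le\max(1,2/c)\,N(f-g)^2.$$
Taking the infimum over $g$ and using Lemma 3.2, the left side is zero. Lemma 4.1 completes the proof. ∎

The same approximation bound applies to online gradient descent with kernels [16]. Let $\ell(z,y)$ be a measurable loss that is convex and $L$-Lipschitz in $z\in\mathbb R$, with $0\le\ell([z],y)\le\min(4,\ell(z,y))$. Examples are the absolute loss, the pinball loss, and the hinge loss with labels $\pm1$. Writing $\ell'$ for the right derivative in $z$, define
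$$u_{1,\lambda}=0,\qquad u_{t+1,\lambda}=u_{t,\lambda}-\lambda^{-1}\ell'(u_{t,\lambda}(X_t),Y_t)\,\phi(X_t).$$

**Corollary 4.2.** Let $k$ be universal and have a nugget. Predict $\hat Y_t=[u_{t,\lambda_t}(X_t)]$, where SELECT is run on the losses $\ell([u_{t,\lambda}(X_t)],Y_t)$. For every $\mathbb X\in\mathcal C_2$, all responses and every measurable $f:\mathcal X\to[-1,1]$,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(\ell(\hat Y_t,Y_t)-\ell(f(X_t),Y_t)\big)\le0\quad(a.s.).$$

*Proof.* By convexity and telescoping of $\|u_{t,\lambda}-g\|^2$, the regret of expert $\lambda$ against any $g\in\mathcal H$ is at most $\lambda\|g\|^2/2+\kappa L^2T/(2\lambda)$. Choose $g$ attaining $\Phi=\Phi_1(\mathbb X_{\le T},f)$. The regret against $f$ is then at most
$$L\sqrt{T\Phi}+\frac{\lambda\Phi}2+\frac{\kappa L^2T}{2\lambda}.$$
We showed above that $\Phi=o(T)$ almost surely. Apply Lemma 3.3 and let $\lambda\to\infty$. ∎

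## 5. General kernels

In this section we prove Theorem 2.6. Lemma 4.1 gives $(3)\Rightarrow(2)$, and $(2)\Rightarrow(1)$ is immediate. For $(1)\Rightarrow(3)$, we study the best compromise between effective dimension and approximation cost,
$$B(\mathbf x,f)=\min_{\lambda\in[0,\infty]}\big(d_\lambda(\mathbf x)+\Phi_\lambda(\mathbf x,f)\big).$$
This quantity does not decrease when points are added to the sample.

We first show that if $B$ is large, then all values of $\lambda$ fail simultaneously on the training instances. The argument is a pathwise form of the classical link between effective dimension and the covariance of the fit with the noise [9].

**Lemma 5.1.** There is an absolute constant $c_0>0$ with the following property. Let $\mathbf x$ be a sample of size $n$, let $|f|\le\frac12$, and suppose $B(\mathbf x,f)\ge\eta n$ with $\eta\in(0,1]$. Let $\mathbf y=\mathbf f+\boldsymbol\xi$ as in (1). With probability at least $1-3e^{-c_0\eta^2n}$,
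$$\frac1n\sum_{i\le n}\big([(S_\lambda\mathbf y)_i]-f(x_i)\big)^2\ge\Big(\frac\eta{96}\Big)^2\qquad\text{for all }\lambda\in[0,\infty].$$

*Proof.* Direct expansion gives
$$\langle S_\lambda\mathbf y-\mathbf f,\ \boldsymbol\xi-\mathbf f\rangle=\boldsymbol\xi^\top S_\lambda\boldsymbol\xi+\Phi_\lambda(\mathbf x,f)-\boldsymbol\xi^\top\mathbf f . \tag{3}$$
The first two terms on the right are non-negative. For every $\lambda$ with $d_\lambda\le\eta n/2$, the second is at least $\eta n/2$.

Suppose some $\lambda$ has $d_\lambda>\eta n/2$. By continuity there is $\lambda^*$, depending only on $\mathbf x$ and $\eta$, with $d_{\lambda^*}=\eta n/2$. Every such $\lambda$ is smaller than $\lambda^*$, so $S_\lambda\succeq S_{\lambda^*}$. The Hanson–Wright inequality [19] states that, for an absolute constant $c'>0$ and any fixed matrix $S$,
$$\mathbb P\Big(\big|\boldsymbol\xi^\top S\boldsymbol\xi-\tfrac14\operatorname{tr}S\big|>r\Big)\le2\exp\Big(-c'\min\Big(\frac{r^2}{\|S\|_F^2},\frac r{\|S\|_{op}}\Big)\Big).$$
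We apply it to $S_{\lambda^*}$, which has $\|S_{\lambda^*}\|_{op}\le1$ and $\|S_{\lambda^*}\|_F^2\le n$, with $r=\eta n/16$. We also apply Hoeffding's inequality to $\boldsymbol\xi^\top\mathbf f$. With the claimed probability,
$$\boldsymbol\xi^\top S_{\lambda^*}\boldsymbol\xi\ge\frac{\eta n}{16}\quad\text{(if $\lambda^*$ is needed)},\qquad\boldsymbol\xi^\top\mathbf f\le\frac{\eta n}{32}.$$
On this event, (3) is at least $\eta n/32$ for every $\lambda$.

Write $\mathbf z=S_\lambda\mathbf y$ and $f_i=f(x_i)$. Since $|\xi_i-f_i|\le1$, we get $\|\mathbf z-\mathbf f\|_1\ge\eta n/32$. Moreover,
$$|z_i-f_i|\le\big|[z_i]-f_i\big|\,(1+2|z_i|).$$
This is clear if $|z_i|\le1$. Otherwise $|[z_i]-f_i|\ge\frac12$ and $|z_i-f_i|\le|z_i|+\frac12$. Finally $\|\mathbf z\|_2\le\|\mathbf y\|_2\le\sqrt n$, so the Cauchy–Schwarz inequality yields
$$\frac{\eta n}{32}\le3\sqrt n\,\Big(\sum_i([z_i]-f_i)^2\Big)^{1/2}.\qquad∎$$

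Replaying past instances turns this training error into prediction error.

**Proposition 5.2.** If $k$ is optimistically universal, then $B(\mathbb X_{\le T},f)=o(T)$ almost surely, for every $\mathbb X\in\mathcal C_2$ and every bounded measurable $f$.

*Proof.* By scaling, assume $|f|\le\frac12$. Suppose that for some $\eta\in(0,1]$, the event
$$\mathcal E=\{B(\mathbb X_{\le T},f)\ge\eta T\text{ for infinitely many }T\}$$
has positive probability. Let $I_t$ be uniform on $\{1,\dots,2t-1\}$, independently of everything else, and define
$$X'_{2t-1}=X_t,\qquad X'_{2t}=X'_{I_t}.$$
By the closure property, $\mathbb X'\in\mathcal C_2$. Run any tuning rule on $\mathbb X'$ with the responses (1).

Condition on $\mathbb X$, the learner's randomness, $I_1,\dots,I_{t-1}$ and $\xi_1,\dots,\xi_{2t-1}$. These determine the fitted function $g_{2t,\lambda_{2t}}$. The conditional expectation $e_t$ of $(\hat Y_{2t}-f(X'_{2t}))^2$ is therefore the average in Lemma 5.1, for the sample $\mathbb X'_{\le2t-1}$ and $\lambda=\lambda_{2t}$.

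Apply Lemma 5.1 conditionally on $\mathbb X'$, and then the Borel–Cantelli lemma. Almost surely, for all large $t$,
$$B(\mathbb X'_{\le2t-1},f)\ge\frac\eta4(2t-1)\quad\Longrightarrow\quad e_t\ge\Big(\frac\eta{384}\Big)^2 .$$
If $B(\mathbb X_{\le T},f)\ge\eta T$, the left inequality holds for all $t\in[T,2T]$, because $\mathbb X'_{\le2t-1}$ contains $\mathbb X_{\le T}$. So $\limsup_T\frac1T\sum_{t\le T}e_t>0$ almost surely on $\mathcal E$.

By the law of large numbers for bounded martingale differences, the same holds with $(\hat Y_{2t}-f(X'_{2t}))^2$ in place of $e_t$. By (2), the rule is not consistent under $\mathbb X'$. Since the tuning rule was arbitrary, this is a contradiction. ∎

It remains to show that the minimizing $\lambda$ must be large. Step 3 below is a form of the Dovbysh–Sudakov decomposition of exchangeable Gram matrices [8], which we prove directly.

*Proof of Theorem 2.6, $(1)\Rightarrow(3)$.* Let $k$ be optimistically universal. Let $\mu$ be a non-atomic probability measure, and let $Z_1,Z_2,\dots$ be i.i.d. with law $\mu$.

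**Step 1: Gram matrices of distinct points are invertible.** Otherwise there are distinct $x_1,\dots,x_p$ and $\alpha\ne0$ with $\sum_i\alpha_ig(x_i)=0$ for all $g\in\mathcal H$. Let the process cycle through these points, and let $f(x_i)=\alpha_i$, with $f=0$ elsewhere. Each cycle contributes at least $\|\alpha\|_2^2$ to the squared error of any $g$. Thus $B$ grows linearly, contradicting Proposition 5.2. In particular, $\phi$ is injective.

**Step 2: every point of $\phi(\mathcal X)$ is isolated.** Suppose that $\inf_{v\ne u}\|\phi(v)-\phi(u)\|=0$ for some $u$. We build a process in blocks. Let $n_j$ be one plus the total length of the blocks before block $j$.

By Step 1, the Gram matrix of $n_j$ independent draws from $\mu$ is almost surely positive definite. Choose $\rho_j>0$ such that its least eigenvalue is at least $\rho_j$ with probability at least $1-2^{-j}$. Then choose $v_j\ne u$ with $\|\phi(v_j)-\phi(u)\|^2\le\rho_j/n_j$. Block $j$ consists of the next $n_j$ variables $Z_i$, then $n_j$ copies of $u$, then $n_j$ copies of $v_j$. Only $O(\log T)$ blocks start by time $T$, so the process is in $\mathcal C_2$.

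Let $f=\mathbf 1_{\{u\}}$, and consider the sample at the end of block $j$. Its size is at most $4n_j$. Almost surely the eigenvalue bound holds for all large $j$, and then:

- If $\lambda\le\rho_j$, we have $d_\lambda\ge n_j/2$.
- If $\lambda>\rho_j$, we have $\Phi_\lambda\ge n_j/8$. Indeed, a function with $|g(u)-g(v_j)|\ge\frac12$ has $\lambda\|g\|^2\ge n_j/4$. Any other function has $(1-g(u))^2+g(v_j)^2\ge\frac18$.

So $B\ge n_j/8$, again contradicting Proposition 5.2.

**Step 3: i.i.d. samples have large effective dimension.** Let $\mathcal H_1$ be the closed subspace of functions in $\mathcal H$ that vanish $\mu$-almost everywhere, and let $\mathcal H_0=\mathcal H_1^\perp$. Take an orthonormal basis $(e_i)$ of $\mathcal H_0$. Each $\int e_i^2\,d\mu$ is positive, and every finite sum of these integrals is at most $\kappa$ by Bessel's inequality. Hence the basis is countable.

The kernels $k_0=\sum_ie_i\otimes e_i$ of $\mathcal H_0$ and $k_1=k-k_0$ of $\mathcal H_1$ are therefore measurable. For each $x$, the function $k_1(x,\cdot)$ belongs to $\mathcal H_1$. By Fubini's theorem, almost surely $k_1(Z_i,Z_j)=0$ for all $i\ne j$. With $a(x)=k_1(x,x)$, the Gram matrix of $Z_1,\dots,Z_T$ thus satisfies
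$$K\succeq\operatorname{diag}\big(a(Z_1),\dots,a(Z_T)\big).$$

If $a(x)=0$, then $\phi(x)\in\mathcal H_0$. A discrete subset of a separable metric space is countable, so by Steps 1 and 2 the set $\{a=0\}$ is countable and $\mu$-null. Choose $a_0>0$ with $\mu(a\ge a_0)>\frac12$. Almost surely, for all large $T$, at least $T/2$ eigenvalues of $K$ are at least $a_0$. Consequently, for all $\lambda$,
$$d_\lambda(Z_1,\dots,Z_T)\ge\frac T2\cdot\frac{a_0}{a_0+\lambda}. \tag{4}$$

**Step 4: conclusion.** Let $\mathbb X\in\mathcal C_2$, and let $f$ be bounded and measurable. The process $\mathbb W=(X_1,Z_1,X_2,Z_2,\dots)$ is in $\mathcal C_2$. Let $\lambda^{(T)}$ attain $B(\mathbb W_{\le2T},f)$, which is almost surely $o(T)$ by Proposition 5.2. Then (4) forces $\lambda^{(T)}\to\infty$. For large $T$,
$$\Phi_1(\mathbb X_{\le T},f)\le\Phi_{\lambda^{(T)}}(\mathbb W_{\le2T},f)=o(T).\qquad∎$$

The left side of (3) is affine in the fitted vector. Lemma 5.1 and Theorem 2.6 therefore remain valid if a tuning rule may average the functions $g_{t,\lambda}$ over a data-dependent distribution on $\lambda$ before clipping. This covers Gaussian process posterior means with a hyperprior on the signal and noise variances.

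## 6. Continuous and translation-invariant kernels

We now extract explicit conditions from the criterion of Theorem 2.6. For a finite set $F$, let $K_F$ denote its Gram matrix.

**Lemma 6.1.** Suppose $k$ satisfies property 3 of Theorem 2.6. Then $k$ is universal. Further, there are $c>0$ and a finite set $E$ such that
$$\mathbf u^\top K_F\mathbf u\ge c|F| \tag{5}$$
for every finite $F\subset\mathcal X\setminus E$ and every $\mathbf u\in[-1,1]^F$ with $\|\mathbf u\|_2^2\ge|F|/2$.

*Proof.* Suppose $\iint k\,d\nu\,d\nu\le0$ for some $\nu\ne0$. Normalize $|\nu|$ to a probability measure, let $f=d\nu/d|\nu|\in\{-1,1\}$, and let $\mathbb X$ be i.i.d. with law $|\nu|$. For the sample $\mathbb X_{\le T}$ we have $\mathbb E[\mathbf f^\top K\mathbf f]\le\kappa T$. By the Cauchy–Schwarz inequality,
$$\Phi_1(\mathbb X_{\le T},f)=\mathbf f^\top(K+I)^{-1}\mathbf f\ge\frac{T^2}{\mathbf f^\top K\mathbf f+T}.$$
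Jensen's inequality gives $\mathbb E\,\Phi_1\ge T/(1+\kappa)$. Since $\Phi_1\le T$, this contradicts property 3 by dominated convergence.

Now suppose (5) fails for every choice of $c$ and $E$. We build a deterministic process in blocks. Let $t_j$ be the total length before block $j$, and let $m_j=\max(j,t_j)$. Choose a non-empty set $F_j$, disjoint from the earlier ones, and an admissible vector $\mathbf u_j$ with $\mathbf u_j^\top K_{F_j}\mathbf u_j<|F_j|/m_j$. Block $j$ lists each point of $F_j$ exactly $m_j$ times in a row. The run lengths tend to infinity, so $|D_T|=o(T)$ and the process is in $\mathcal C_2$.

Let $f=\mathbf u_j$ on $F_j$, and $f=0$ elsewhere. For any $g\in\mathcal H$,
$$\frac{|F_j|}2\le\sum_{F_j}f\cdot(f-g)+\sum_{F_j}f\cdot g\le\sqrt{\frac{|F_j|}{m_j}}\left(\Big(m_j\sum_{F_j}(f-g)^2\Big)^{1/2}+\|g\|\right).$$
At the last time $T$ of block $j$, we therefore have $\Phi_1\ge m_j|F_j|/8\ge T/16$. This contradicts property 3. ∎

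*Proof of Theorem 2.7.* Sufficiency in the two listed cases is Theorem 2.5. Conversely, let $k$ be optimistically universal. By Theorem 2.6 and Lemma 6.1, $k$ is universal and satisfies (5). Taking $\mathbf u=(1,-1)$ gives
$$\|\phi(x)-\phi(x')\|^2\ge2c\qquad\text{for all distinct }x,x'\notin E. \tag{6}$$
As $\mathcal X$ is uncountable, $\mathcal H$ is not separable. A continuous kernel on a separable space has a continuous feature map, hence a separable RKHS. So $k$ is not continuous.

*Continuous plus diagonal kernels.* If $k$ has no nugget, the set $\{s<\varepsilon\}$ is infinite for every $\varepsilon>0$. By compactness, there is a convergent sequence of distinct points $x_j$ with $s(x_j)\to0$. Continuity of $k_0$ then gives $\|\phi(x_j)-\phi(x_{j+1})\|\to0$, contradicting (6).

*Translation-invariant kernels.* Every finite set has a translate disjoint from $E$, so (5) holds for all finite $F$. Fix distinct points $x_1,\dots,x_n$ and $\alpha\in\mathbb R^n$. The points lie in a nontrivial finitely generated subgroup of $\mathbb R^d$. This subgroup is torsion-free, so we may identify it with $\mathbb Z^r$ for some $r\ge1$. For $F=\{1,\dots,M\}^r$ and $\theta\in[0,2\pi]^r$, define
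$$p_M(\theta)=\frac1{|F|}\sum_{x,x'\in F}\psi(x-x')\cos\big(\theta\cdot(x-x')\big)=\frac{\mathbf u^\top K_F\mathbf u+\mathbf v^\top K_F\mathbf v}{|F|},$$
where $u_x=\cos(\theta\cdot x)$ and $v_x=\sin(\theta\cdot x)$. One of these two vectors has squared norm at least $|F|/2$. By (5), $p_M\ge c$ everywhere.

Since $\psi$ is even, the Fourier coefficient of $p_M$ at $z\in\mathbb Z^r$ is $\psi(z)\prod_{l\le r}(1-|z_l|/M)_+$. It tends to $\psi(z)$ as $M\to\infty$. Multiply the inequality $p_M\ge c$ by $|\sum_j\alpha_je^{\mathrm i\theta\cdot x_j}|^2$, average over $\theta$, and let $M\to\infty$. We obtain
$$\sum_{i,j}\alpha_i\alpha_j\,\psi(x_i-x_j)\ge c\sum_j\alpha_j^2 .$$
Thus $k$ has a nugget, with an empty exceptional set. ∎

## 7. Bandwidth selection

We finally let the learner change the Gaussian bandwidth at every step. It suffices to treat $d=1$, since the process can be placed on a line. The expansion
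$$k_h(x,x')=\sum_{m\ge0}e_m(x)e_m(x'),\qquad e_m(x)=\frac{(x/h)^m}{\sqrt{m!}}\,e^{-x^2/(2h^2)},$$
shows that each $e_m$ has RKHS norm at most one. Differentiating the reproducing property gives $\|g^{(p)}\|_\infty\le C_ph^{-p}\|g\|$, where $C_p$ depends only on $p$ [21, Chapter 4].

The following deterministic lemma shows that a fit which separates two very close points must follow the noise elsewhere.

**Lemma 7.1.** For every integer $N\ge1$ and every $s\in(0,1)$, there is $v\in(0,s/2)$ with the following property. Let $P\subset[0,2]$ be an $s$-separated set containing $0$. Consider a sample of size at most $N$, with responses in $[-1,1]$, whose set of instances is $P\cup\{v\}$. Let $g$ be its ridge estimate, for any $h>0$ and $\lambda\in[0,\infty]$. Then at least one of the following holds.

- (a) $|g(v)-g(0)|\le\frac12$.
- (b) $|g(z)|\le\frac14$ for every $z\in P\setminus\{0\}$ that occurs exactly once in the sample, with response $0$.

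*Proof.* The case $\lambda=\infty$ is trivial. Otherwise, let $r_i=y_i-g(x_i)$. Since $0\preceq S_\lambda\preceq I$, we have $|g(x_i)|\le\sqrt N$ and $\sum_i|r_i|\le N$. Comparison with the zero function gives $\lambda\|g\|^2\le N$. The first-order optimality condition is
$$\sum_ir_i\,w(x_i)=\lambda\langle g,w\rangle\qquad\text{for all $w$ in the RKHS.} \tag{7}$$
Fix $z$ as in (b). Its residual is $-g(z)$. Choose $h_0>0$ with $Ne^{-s^2/(8h_0^2)}\le\frac14$.

*Case $h\le h_0$.* All other instances are at distance at least $s/2$ from $z$. Taking $w=k_h(z,\cdot)$ in (7) gives $(1+\lambda)|g(z)|\le\frac14$, so (b) holds.

*Case $h>h_0$.* Below, $C$ denotes constants depending only on $N$ and $s$. Let $p=|P|$, and let $(L_x)_{x\in P}$ be the Lagrange basis polynomials for $P$. Their coefficients are bounded by $C$. Since $0\in P$, the remainder formula for polynomial interpolation gives
$$|g(v)-g(0)|\le Cv\big(1+h^{-p}\|g\|\big).$$
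Suppose (a) fails. For $v$ small enough, this forces $\|g\|\ge h^p/(Cv)$. Hence
$$\lambda\|g\|\le N/\|g\|\le Cvh^{-p}.$$
Now take $w(x)=L_z(x)\,e^{(z^2-x^2)/(2h^2)}$. Then $w(z)=1$, $w$ vanishes on $P\setminus\{z\}$, and $|w(v)|\le Cv$. Expanding $w$ in $e_0,\dots,e_{p-1}$ and using $h>h_0$ gives $\|w\|\le Ch^p$. By (7),
$$|g(z)|\le N|w(v)|+\lambda\|g\|\,\|w\|\le Cv .$$
This is at most $\frac14$ when $v$ is small enough in terms of $N$ and $s$. ∎

*Proof of Theorem 2.8.* Let $f=-\frac12$ on $(0,1)$ and $f=\frac12$ elsewhere, and use the responses (1). Let $Z_1,Z_2,\dots$ be i.i.d. uniform on $[1,2]$. We construct the process in blocks. With $t_j$ the total length before block $j$, put $n_j=4(t_j+2)$. Block $j$ consists of:

1. the point $0$, followed by a deterministic point $v_j\in(0,1)$;
2. the next $n_j$ variables $Z_i$;
3. $n_j/4$ independent *test rounds*. In each, the instance is $0$ with probability $\frac14$, is $v_j$ with probability $\frac14$, and is otherwise uniform among the $n_j$ points of item 2.

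The block ends at time $N_j=3n_j/2$.

To define $v_j$, let $P_j$ consist of $0,v_1,\dots,v_{j-1}$ and all the $Z_i$ used in blocks $1$ to $j$. Choose $s_j\in(0,1)$ so that $P_j$ is $s_j$-separated with probability at least $1-2^{-j}$. Let $v_j$ be given by Lemma 7.1 for $(N_j,s_j)$. By the closure property, the process is in $\mathcal C_2$.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $j$, the set $P_j$ is $s_j$-separated and at least $0.45\,n_j$ points of item 2 first appear with response $0$. Before each test round, at least $n_j/5$ of these have occurred exactly once. Apply Lemma 7.1 to the function that the learner has fitted for that round.

- In case (a), the clipped predictions at $0$ and $v_j$ differ by at most $\frac12$, while $f(0)-f(v_j)=1$. The two squared errors sum to at least $\frac18$, so the conditional expected squared error is at least $\frac1{32}$.
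- In case (b), with conditional probability at least $\frac1{10}$, the instance is a point where $|g|\le\frac14$ and $f=\frac12$. The conditional expected squared error is at least $\frac1{160}$.

The test rounds of block $j$ make up one sixth of the first $N_j$ rounds. By the law of large numbers for bounded martingale differences and (2), the limsup in Definition 2.1 is almost surely at least $\frac1{960}>10^{-3}$. ∎
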